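# When Is a Minimax Mobile Sensor Schedule Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single mobile sensor travels on a network and estimates several linear Gaussian targets. It seeks to minimize the largest trace of the error covariance, over targets and time. We determine exactly which periodic policies can be optimal when the state dimension is unrestricted. Call a periodic policy with positive dwelling times *tight* if no idle time can be gained by shifting each target's visits rigidly in time. We prove that such a policy is globally optimal for some choice of targets if and only if it is tight. On networks with at most three nodes, or with equal travel times, every such policy qualifies. The proof rests on a universality theorem: for persistent on/off signals whose gaps have a minimum length, the uniform limits of Kalman–Bucy error traces are exactly the nonnegative, continuous, nonincreasing functions of the past signal. In particular, the optimal cost as a function of the cycle period, whose unimodality was open for vector targets, can approximate any positive continuous function on a compact interval.

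## I. INTRODUCTION

In persistent monitoring, a mobile agent revisits a set of targets in order to keep their estimation errors small. The designer chooses a visiting sequence and a dwelling time for each visit. This search space is large, so practical methods depend on structural results that say which policies may be discarded.

Pinto, Andersson, Hendrickx and Cassandras [1] proposed such a theory for the minimax cost. They argued that optimal dwelling times equalize the peak uncertainties, and that a Traveling Salesman Problem (TSP) tour is best when each target is visited once per cycle. They left open whether the resulting cost is unimodal in the period, and how to treat repeated visits. The follow-up [2] proves unimodality for scalar states and gives procedures for repeated visits. Without travel times, the average-cost problem is solved asymptotically by fast switching [3], and in discrete time periodic schedules approximate the optimum [4]. None of these results identifies the schedules that can be optimal.

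We answer this question, which is the scheduling analogue of Kalman's inverse optimal control problem [5]. Throughout, there is one agent, uncertainty is measured by the trace, and the state dimension is unrestricted.

- **Optimal policies (Theorem 2).** A periodic policy with positive dwelling times is optimal for some targets if and only if it is tight. In that case the targets can be chosen so that it is exactly optimal among all policies, periodic or not, and is unique up to shifting each target's visits. Hence no necessary condition on the policy that holds for all targets can be stronger than tightness.
- **Uncertainty functions (Theorem 1).** On persistent signals whose gaps have a minimum length, the error of a time-invariant target can approximate any nonnegative continuous function of the past observations that does not increase when observations are added.

We also prove the equal-peak condition under the assumptions of [1] on the targets. A new proof is needed, because the original one uses a matrix inequality that fails for partially measured states (Remark 1).

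The closest precedent for Theorem 1 is static. Cover and Van Campenhout [6] showed that every ordering of measurement subsets compatible with inclusion occurs in a Gaussian classification problem. Our construction uses the secret-sharing schemes of [7], [8], and the Laguerre approximation of fading-memory systems familiar from [9]. The additional difficulty is that one time-invariant system must work at all times, and that exact optimality requires control of derivatives as well as values.

Section II formulates the problem and Section III gives the necessary conditions. Section IV proves universality, and Section V proves that tightness is sufficient. Section VI presents consequences and Section VII concludes.

## II. PROBLEM FORMULATION

There are $M\ge2$ targets. The shortest travel times $d_{ij}$ form a metric, and $d=\min_{i\ne j}d_{ij}>0$. A target has dynamics $\dot\phi=A\phi+w$ and, while visited, produces the measurement $H\phi+v$. The white noises $w$ and $v$ are independent, with intensities $Q\succ0$ and $R\succ0$. As in [1], the target is *admissible* if $(A,H)$ is detectable and $A$ is not Hurwitz.

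A *signal* is a measurable function $\eta:\mathbb R\to\{0,1\}$, up to null sets. We write $(\sigma_t\eta)(s)=\eta(t+s)$. With $G=H'R^{-1}H$, the error covariance satisfies

$$\dot\Omega=A\Omega+\Omega A'+Q-\eta\,\Omega G\Omega. \tag{1}$$

Let $\Omega_\eta$ be the increasing limit, as $t_0\to-\infty$, of the solutions with $\Omega(t_0)=0$. The *uncertainty function* of the target is
$$U(\eta)=\operatorname{tr}\Omega_\eta(0)\in[0,\infty].$$
It depends only on the past of $\eta$, and $\operatorname{tr}\Omega_\eta(t)=U(\sigma_t\eta)$. Additional observations can only decrease $\Omega_\eta$.

A *policy* is a doubly infinite sequence of visits. Visit $k$ is to target $y_k\neq y_{k-1}$ and has dwelling time $t_k\ge0$. It is followed by a trip of duration $d_{y_ky_{k+1}}$. If $\eta_i$ indicates the visits to target $i$, the cost is

$$J=\max_i J_i,\qquad J_i=\sup_{t\in\mathbb R} g_i\big(U_i(\sigma_t\eta_i)\big), \tag{2}$$

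where each weight $g_i$ is continuous, strictly increasing and unbounded. For periodic policies this is the cost of [1]. A policy started at time $0$, with finite cost measured by $\limsup$, does no better than a doubly infinite policy obtained as a limit of its shifts.

### A. Periodic Policies

A *cycle* is a periodic policy that visits every target and has positive dwelling times. We write $T$ for its period and $N$ for its number of visits per period.

A *rephasing* of a cycle shifts all the visits to target $i$ by the same amount $u_i$, for each $i$. It is *feasible* if shifted visits to distinct targets $i,j$ are always at least $d_{ij}$ apart. A feasible rephasing has *idle time* if two chronologically consecutive visits, to targets $i$ and $j$, are more than $d_{ij}$ apart. Here $i=j$ is allowed, with $d_{ii}=0$.

**Definition 1.** A cycle is *tight* if none of its feasible rephasings has idle time.

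Tightness depends only on the cycle and the network. Each feasible rephasing of a tight cycle is itself a cycle, determined up to a common shift by the cyclic order of its $N$ visits. There are therefore finitely many up to a common shift.

**Proposition 1.** (i) A cycle with one visit per target is tight if and only if it follows a shortest tour. (ii) If $d_{ij}=r_i+r_j$ for $i\ne j$, with all $r_i\geq0$, then every cycle is tight. This covers all networks with $M\le3$ and all networks with equal travel times.

*Proof.* (i) A cyclic order can be realized by a feasible rephasing exactly when its tour is no longer than the given one. It has idle time exactly when its tour is shorter.

(ii) Enlarge each visit to $i$ by $r_i$ at both ends. The enlarged visits tile the time axis, and those belonging to the same target do not touch. After a feasible rephasing they still have disjoint interiors and the same total length per period, so they tile again. Consecutive visits thus belong to distinct targets $i,j$ and are exactly $r_i+r_j$ apart. ∎

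## III. PROPERTIES OF AN OPTIMAL POLICY

### A. Comparing Signals at One Target

Let $\omega(s)=(1+|s|)^{-3}$ and define
$$E(\eta,\zeta)=\int_{-\infty}^0\omega\,(\eta-\zeta)_+\,ds,\qquad D(\eta,\zeta)=E(\eta,\zeta)+E(\zeta,\eta).$$
Continuity always refers to $D$, with signals that have the same past identified. A function $\Phi$ is *nonincreasing* if $\Phi(\eta)\ge\Phi(\zeta)$ whenever $\eta\le\zeta$ on $(-\infty,0]$.

For $\delta>0$, let $\mathcal X_\delta$ consist of the signals whose zero set is a union of intervals of length $\delta$. Let $\mathcal S_\delta\subset\mathcal X_\delta$ consist of those that are also *persistent*, meaning $\int_t^{t+1/\delta}\eta\ge\delta$ for all $t$. These signals switch boundedly often per unit time, so both sets are compact by Helly's selection theorem. The signals of every policy lie in $\mathcal X_\delta$ for $\delta\le2d$. Those of a cycle lie in $\mathcal S_\delta$ for small $\delta$.

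**Lemma 1.** For an admissible target:

(i) $U$ is finite and Lipschitz on $\mathcal S_\delta$.

(ii) If $\eta\le\zeta$ are distinct $T$-periodic signals in $\mathcal S_\delta$, then $U(\sigma_t\eta)>U(\sigma_t\zeta)$ for all $t$.

*Proof.* By analyticity and compactness, the observability Gramian of the observable part, over a window of length $1/\delta$, is uniformly positive definite on $\mathcal S_\delta$. Least squares on the last window therefore estimates this part with bounded error. Feeding that estimate to the Hurwitz unobservable part estimates the whole state with bounded error. Since also $Q\succ0$, we have $cI\preceq\Omega_\eta\preceq CI$ uniformly on $\mathcal S_\delta$, with $c>0$.

Put $A_\eta=A-\eta\Omega_\eta G$. Along $\dot x=A_\eta x$,
$$\tfrac{d}{dt}\,x'\Omega_\eta^{-1}x\le-x'\Omega_\eta^{-1}Q\Omega_\eta^{-1}x,$$
so $A_\eta$ is uniformly exponentially stable. The difference $\Sigma=\Omega_\eta-\Omega_\zeta$ satisfies
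$$\dot\Sigma=A_\eta\Sigma+\Sigma A_\zeta'-(\eta-\zeta)\Omega_\eta G\Omega_\zeta ,$$
and variation of constants gives (i).

For (ii), put $\tilde A=A-\zeta(\Omega_\eta+\Omega_\zeta)G/2$. Then
$$\dot\Sigma=\tilde A\Sigma+\Sigma\tilde A'+(\zeta-\eta)\Omega_\eta G\Omega_\eta .$$
We have $\Sigma(t-T)\succeq0$. The forcing is positive semidefinite, and it is nonzero on a subset of $[t-T,t]$ of positive measure because admissibility implies $G\ne0$. Hence $\operatorname{tr}\Sigma(t)>0$. ∎

### B. Necessary Conditions for Optimality

The following is the equal-peak principle of [1]. The proof moves time between adjacent visits, which leaves all other visits in place.

**Proposition 2.** Let the targets be admissible. If a cycle minimizes $J$ among cycles with the same visiting sequence and period, then $J_1=\dots=J_M$.

*Proof.* Let $\mathcal B=\{i:J_i=J\}$, and suppose that some target lies outside $\mathcal B$. Then some visit to a target $i\in\mathcal B$ is followed by a visit to a target $j\notin\mathcal B$. In every period, slightly delay the trip between them.

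Only $\eta_i$ and $\eta_j$ change. By Lemma 1, $J_i$ strictly decreases, and $J_j$ stays below the original cost if the delay is small. Repeating this step brings every target below the original cost, a contradiction. ∎

**Proposition 3.** Let the targets be admissible. A cycle that minimizes $J$ among cycles with the same period is tight.

*Proof.* Suppose that a feasible rephasing has idle time. Absorb this time by extending visits, merging consecutive visits to the same target. The result is a cycle with period $T$ in which no $J_i$ has increased. By Lemma 1(ii), some $J_i$ has strictly decreased. The new cycle is therefore optimal and has unequal peaks, contradicting Proposition 2. ∎

**Remark 1.** Lemma 1 of [1] asserts that the periodic covariance has $\dot\Omega\succ0$ between visits and $\dot\Omega\prec0$ during them. This is false whenever $H$ lacks full column rank. Between switches, $\dot\Omega$ evolves by congruence and keeps its inertia. At the start of a visit it jumps by $-\Omega G\Omega$, and a singular jump cannot take a positive definite matrix to a negative definite one.

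## IV. UNCERTAINTY FUNCTIONS OF VECTOR TARGETS

Call a target *standard* if it is admissible, $H=I$, and all eigenvalues of $A$ are $\pm1$. A positive linear combination of uncertainty functions of standard targets is again one: place the targets in independent blocks and rescale their coordinates. In this section, integrals without limits are over $(-\infty,0]$.

### A. Convolution Models

It is convenient to allow delays at first and remove them afterwards. Let $\mathcal H=L^2([0,\infty),e^{t/2}dt)$. A *model* consists of a matrix kernel $h$ and a vector function $f$, where the entries of $h$ and of $f(-\,\cdot)$ lie in $\mathcal H$. For a standard vector white noise $w$, set
$$y(t)=(Lw)(t)=\int_{-\infty}^t h(t-s)w(s)\,ds,\qquad z=\int f'w .$$

Let $V(\eta)$ be the variance of $z$ given $\eta y$ plus independent unit white noise on $(-\infty,0]$. Regard $L$ as an operator on $L^2(-\infty,0]$, and put $\xi_\eta=(I+L^*\eta L)^{-1}f$. Gaussian conditioning gives

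$$V(\eta)=\langle f,\xi_\eta\rangle=\max_\xi\Big\{2\langle f,\xi\rangle-\|\xi\|^2-\int\eta|L\xi|^2\Big\}. \tag{3}$$

Define the *sensitivity* $\rho_\eta=|L\xi_\eta|^2$. Substituting $\xi_\zeta$ in (3) yields

$$V(\eta)\ge V(\zeta)-\int\rho_\zeta\,(\eta-\zeta). \tag{4}$$

**Lemma 2.** For each model, $\rho_\eta(s)/\omega(s)$ is bounded uniformly in $\eta$ and $s\le 0$. If models of the same size converge in $\mathcal H$, then $V(\eta)$ and $\rho_\eta(s)/\omega(s)$ converge uniformly in $\eta$ and $s$.

*Proof.* We use exponential conjugation, as in [10]. Let $\Theta$ be multiplication by $e^{-\alpha s}$, with $0<\alpha<1/4$. Conjugating $L$ and $L^*$ by $\Theta$ multiplies their kernels by $e^{-\alpha t}$ and $e^{\alpha t}$, respectively. Their operator norms are bounded by the $L^1$ norms of these kernels, and hence by a constant times $\|h\|_{\mathcal H}$.

For small $\alpha$, the operator $K_\eta=\Theta L^*\eta L\Theta^{-1}$ is within $1/2$ of $L^*\eta L\succeq0$ for every $\eta$. Thus $\|(I+K_\eta)^{-1}\|\le2$ and
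$$\Theta\xi_\eta=(I+K_\eta)^{-1}\Theta f .$$
It follows that $\Theta\xi_\eta$ is bounded in $L^2$ and continuous in $(h,f)$ at the given model, uniformly in $\eta$. Finally, for any $\xi$, Cauchy–Schwarz gives $e^{-\alpha s}|L\xi(s)|\le\|h\|_{L^2}\|\Theta\xi\|$. Both claims follow. ∎

**Lemma 3.** For every model and all $\delta,\varepsilon>0$, there is a standard target such that, for all signals $\eta$ and all $\zeta\in\mathcal S_\delta$,
$$U(\eta)\ge V(\eta)-\varepsilon,\qquad U(\zeta)\le V(\zeta)+\varepsilon,$$
$$U(\eta)\ge U(\zeta)-\int\rho_\zeta(\eta-\zeta)-\varepsilon D(\eta,\zeta).$$

*Proof.* By completeness of the Laguerre functions, polynomials times $e^{-t}$ are dense in $\mathcal H$. By Lemma 2, we may thus assume that
$$\dot x=A_0x+Bw,\qquad y=H_0x,\qquad z=c_1'x(0),$$
where $c_1\ne0$ and $A_0$ has the single eigenvalue $-1$.

Add a small independent noise to every state, and append a small multiple of $x$ to the output. This is a small perturbation of the model padded with zeros. By Lemma 2 again, we may assume $Q\succ0$ and $G\succ0$. Starting (1) from zero at $t_0$ amounts to restricting $\xi$ in (3) to $[t_0,0]$, so $c_1'\Omega_\eta(0)c_1=V(\eta)$.

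Complete $c_1$ to a basis, and use the coordinates $c_1'x,\mu c_2'x,\dots,\mu c_n'x$. Append $\mu$ times an independent scalar state with $A=Q=G=1$. The resulting uncertainty function is
$$U=V+\mu^2\Big(\sum_{l\ge2}V_l+1/Y\Big).$$
Here $V_l$ belongs to the model with $z=c_l'x(0)$, and $Y(\eta)\geq 0$ is the inverse variance of the scalar state at time $0$. By (4) and Lemma 2, each $V_l$ is bounded and satisfies $V_l(\eta)\ge V_l(\zeta)-CD(\eta,\zeta)$.

The inverse variance obeys $\dot Y=\eta-2Y-Y^2$, so $|Y(\eta)-Y(\zeta)|\le\int e^{2s}|\eta-\zeta|$. Moreover, $1/Y$ is bounded on $\mathcal S_\delta$. Convexity of the reciprocal now gives $1/Y(\eta)\ge1/Y(\zeta)-CD(\eta,\zeta)$. Taking $\mu$ small and using (4) proves the three inequalities. Since $G\succ0$, the target can be written with $H=I$ and $R=G^{-1}$. ∎

### B. Linear and Threshold Functions

We need two kinds of building block. The first has a prescribed sensitivity and comes from a weak sensor.

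**Lemma 4.** Let $\psi\ge0$ be continuous with compact support in $(-\infty,0)$, and let $\delta,\varepsilon>0$. There are a standard target and a constant $c_0$ such that, for all $\eta$ and all $\zeta\in\mathcal S_\delta$,
$$U(\eta)\ge c_0-\int\psi\eta-\varepsilon,\qquad U(\zeta)\le c_0-\int\psi\zeta+\varepsilon,$$
$$U(\eta)\ge U(\zeta)-\int\psi(\eta-\zeta)-\varepsilon D(\eta,\zeta).$$

*Proof.* Let $L_n$ have the scalar kernel $ne^{-nt}$, and take $L=\mu L_n$ and $f=\sqrt\psi/\mu$. Then
$$L\xi_\eta=L_n(I+\mu^2L_n^*\eta L_n)^{-1}\sqrt\psi .$$
The weighted estimates in Lemma 2 show that $\big(\rho_\eta-(L_n\sqrt\psi)^2\big)/\omega\to0$ uniformly as $\mu\to0$. Also, $L_n\sqrt\psi\to\sqrt\psi$ uniformly as $n\to\infty$, and these functions vanish before a fixed time. We can therefore make $|\rho_\eta-\psi|\le(\varepsilon/2)\omega$ for all $\eta$.

Applying (4) in both directions to the pair $\eta,0$ gives $|V(\eta)-V(0)+\int\psi\eta|\le\varepsilon/4$. Set $c_0=V(0)$ and apply Lemma 3 with $\varepsilon/2$. ∎

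The second block is a switch. A random variable is split into shares that reach the output with different delays, so that only the chosen observation patterns can reconstruct it. The block is also nearly insensitive around a prescribed discrete set of times.

**Proposition 4.** Let $\Phi$ be a real, nonincreasing, Lipschitz function on all signals. Let $Z^*\subset\mathbb R$ be locally finite and let $\delta>0$. There are $r,\Lambda>0$ such that, for every $\varepsilon>0$, some standard target has the following properties.

(i) If $\eta\in\mathcal X_\delta$ and $\Phi(\eta)\ge1$, then $U(\eta)\ge1-\varepsilon$.

(ii) If $\zeta\in\mathcal S_\delta$, then $U(\zeta)\le1+\varepsilon$. If in addition $\Phi(\zeta)\le0$, then $U(\zeta)\le\varepsilon$.

(iii) If $\zeta\in\mathcal S_\delta$, and $\eta=\zeta$ at all points of $[-\Lambda,0]$ farther than $r$ from $Z^*$, then $U(\eta)\ge U(\zeta)-\varepsilon D(\eta,\zeta)$.

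*Proof.* **Sampling.** Divide $[-\Lambda,0]$ into $p$ equal slots. Inside slot $j$ choose a point $-\tau_j\notin Z^*$. Take $r$ so small that each window $W_j=(-\tau_j-r,-\tau_j+r)$ lies in its slot and at distance more than $r$ from $Z^*$.

For $P\subset\{1,\dots,p\}$, let $\eta^P$ indicate the union of the slots in $P$. For $\eta\in\mathcal X_\delta$, put
$$P^-=\{j:\eta=1\text{ a.e. on }W_j\},\qquad P^+=\{j:\eta\text{ is not a.e. }0\text{ on }W_j\}.$$
On $[-\Lambda,0]$, the signals $\eta^{P^\pm}$ differ from $\eta$ only in slots containing a switch. For $p\ge\Lambda$ this gives $D(\eta,\eta^{P^\pm})\le C_\delta\Lambda/p+\Lambda^{-2}$. Choose $\Lambda$ and $p$ so that $|\Phi(\eta^{P^\pm})-\Phi(\eta)|<1/2$.

The family $\Gamma=\{P:\Phi(\eta^P)\le1/2\}$ is closed under taking supersets. We have $P^+\notin\Gamma$ when $\Phi(\eta)\ge1$, and $P^-\in\Gamma$ when $\Phi(\eta)\le0$. If $\emptyset\in\Gamma$, use the zero model. Otherwise proceed as follows.

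**Shares.** Take a Euclidean space with orthonormal basis $e_0$ and $e_{P,j}$, where $j\in P\in\Gamma$. For a large $\mu$, put
$$v_{P,j}=\frac{e_0}{|P|}+\mu\Big(e_{P,j}-\frac1{|P|}\sum_{k\in P}e_{P,k}\Big).$$
Then $\sum_{j\in P}v_{P,j}=e_0$. Let $X$ be a stationary Ornstein–Uhlenbeck process in this space, with covariance $e^{-\kappa|u|}I$ and $\kappa\geq1$. Define a model by
$$y_{P,j}(t)=\kappa\,v_{P,j}'X(t+\tau_j-\Lambda),\qquad z=e_0'X(-\Lambda).$$
Its kernels are delayed exponentials, which lie in $\mathcal H$. Clearly $V\le1$.

Suppose that $P=P^-\in\Gamma$. Average the measurement of $y_{P,j}/\kappa$ over $[-\tau_j,-\tau_j+\kappa^{-3/2}]$, and sum over $j\in P$. For large $\kappa$ these intervals are observed, and the sum estimates $z$ with mean square error at most $(2+p)\kappa^{-1/2}$.

Suppose instead that $P^+\notin\Gamma$. For each $P\in\Gamma$ choose $j_P\in P\setminus P^+$, and put
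$$n=e_0+\mu^{-1}\sum_{P\in\Gamma}e_{P,j_P}.$$
Then $n'v_{P,j}=0$ unless $j=j_P$. The process $n'X/|n|$ is independent of the components of $X$ orthogonal to $n$, and the measurements involve it only at times $u$ with $|u+\Lambda|\ge r$. Even given all its values at those times, its variance at $-\Lambda$ is $\tanh(\kappa r)$. Therefore
$$V(\eta)\ge\frac{\tanh(\kappa r)}{1+|\Gamma|/\mu^2}.$$
Choosing $\mu$ and then $\kappa$ large gives (i) and (ii) for $V$, with tolerance $\varepsilon/2$.

**Sensitivity.** For any signal $\zeta$, let $\chi(u)=\mathbb E[X(u)\int\xi_\zeta'w]$ for $u\in\mathbb R$. Then $|\chi|\le\|\xi_\zeta\|\le1$, and
$$(L\xi_\zeta)_{P,j}(s)=\kappa\,v_{P,j}'\chi(s+\tau_j-\Lambda).$$
The identity $\xi_\zeta=f-L^*\zeta L\xi_\zeta$ gives
$$\chi(u)=e^{-\kappa|u+\Lambda|}e_0-\int_{\mathbb R}e^{-\kappa|u-a|}\,\Pi(a)\chi(a)\,da .$$
Here $\Pi(a)=\kappa^2\sum_{P,j}\bar\zeta(a+\Lambda-\tau_j)v_{P,j}v_{P,j}'\succeq0$, and $\bar\zeta$ is $\zeta$ set to zero at positive times.

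Away from $-\Lambda$ we thus have $\ddot\chi=(\kappa^2I+2\kappa\Pi)\chi$, so the second derivative of $|\chi|^2$ is at least $2\kappa^2|\chi|^2$. The maximum principle on each half-line gives $|\chi(u)|^2\le e^{-\kappa|u+\Lambda|}$. Hence
$$\rho_\zeta(s)\le C\kappa^2\sum_je^{-\kappa|s+\tau_j|},$$
with $C$ independent of $\kappa$ and $\zeta$. For large $\kappa$, this is at most $(\varepsilon/2)\omega(s)$ outside the windows. In (iii), $\eta-\zeta$ vanishes on the windows. Lemma 3, with $\varepsilon/2$, completes the proof. ∎

### C. Universality

**Theorem 1.** Let $\mathcal K\subset\mathcal S_\delta$ be compact. A function $\Phi:\mathcal K\to[0,\infty)$ is a uniform limit of uncertainty functions of admissible targets if and only if it is continuous and nonincreasing. The approximating targets can be taken to be standard.

*Proof.* Necessity follows from Lemma 1(i) and the monotonicity of $U$. For sufficiency, define on all signals
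$$\Phi_K(\eta)=\min_{\zeta\in\mathcal K}\{\Phi(\zeta)+KE(\zeta,\eta)\}.$$
This function is bounded, nonnegative, nonincreasing and Lipschitz.

On $\mathcal K$ we have $\Phi_K\le\Phi$. As $K\to\infty$, every limit point $\zeta$ of the minimizers for $\eta\in\mathcal K$ satisfies $\zeta\le\eta$ on the past, so $\Phi(\zeta)\ge\Phi(\eta)$. Thus $\Phi_K\uparrow\Phi$ on $\mathcal K$, uniformly by Dini's theorem.

Fix $K$ and $\gamma>0$, and choose $n$ with $\Phi_K\le n\gamma$. For $l=1,\dots,n$, apply Proposition 4 to $\Phi_K/\gamma-(l-1)$, obtaining $U_l$. Then $\gamma\sum_lU_l$ is within $\gamma+n\gamma\varepsilon$ of $\Phi_K$ on $\mathcal S_\delta$. This error can be made arbitrarily small. ∎

Since $\mathcal S_\delta$ is shift invariant, taking $\mathcal K=\mathcal S_\delta$ gives an approximation that is uniform in time. It therefore applies to average costs as well as to peak costs.

## V. TIGHT CYCLES ARE OPTIMAL

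Fix a tight cycle $\mathcal C$ with signals $\eta_i$. We build targets that punish large departures from $\mathcal C$ through a switch, and small departures at first order through a linear block.

A policy is a *deformation* of a cycle if it has a doubly infinite subsequence of *main* visits with two properties. First, main visit $k$ is to the cycle's target $y_k$ and lasts $t_k+\lambda_k$. Second, the total travel time between main visits $k$ and $k+1$ is $d_{y_ky_{k+1}}$. The agent may stop on the way, for a total time $\nu_k\ge0$. The *size* of the deformation is
$$\Delta=\sup_k\max(|\lambda_k|,\nu_k).$$

**Lemma 5.** For every $\Delta_0>0$ there is $\theta_0>0$ with the following property. Any policy whose signals $\tilde\eta_i$ satisfy

$$\min_uE(\sigma_u\eta_i,\sigma_t\tilde\eta_i)<\theta_0\quad\text{for all }i,t \tag{5}$$

is a deformation, of size at most $\Delta_0$, of a feasible rephasing of $\mathcal C$.

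*Proof.* We may assume that $2\Delta_0$ is smaller than every dwelling time of $\mathcal C$ and every nonzero difference of two of them.

Consider policies satisfying (5) with $\theta_0\to0$, and shift each so that an arbitrary chosen time becomes $0$. Pass to a subsequence along which the minimizing shifts at $t=0$ converge, say to $u_i$. These policies miss only $o(1)$ of each past visit of the rephasing $(\sigma_{u_i}\eta_i)_i$.

This rephasing is feasible. Otherwise the policies would eventually observe two targets $i,j$ at times less than $d_{ij}$ apart. By tightness, the rephasing is a cycle.

Leaving a target and returning takes at least $2d$. Each past visit of this cycle is therefore covered, up to $o(1)$, by a single visit of the policy. Two consecutive such visits, to $i$ and $j$, are separated by a time between $d_{ij}$ and $d_{ij}+o(1)$. Their facing endpoints thus converge, and any intermediate stops last $o(1)$. Only finitely many paths have length at most $d_{ij}+1$, so the path taken is eventually a shortest one.

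Consequently, for small $\theta_0$, a policy satisfying (5) agrees on every window $[t-6T,t-2T]$ with a deformation of size at most $\Delta_0$ of some feasible rephasing. By the choice of $\Delta_0$, the main visits and their nominal dwelling times do not depend on the window. Any $N+1$ consecutive main visits lie in one such window. Their sequence of targets and nominal dwelling times is hence $N$-periodic, and is that of a single feasible rephasing. ∎

**Theorem 2.** For a cycle $\mathcal C$ on any network, the following are equivalent.

(a) $\mathcal C$ is tight.

(b) For some admissible targets and weights, $\mathcal C$ minimizes (2) among cycles with the same period.

(c) For some standard targets, with $g_i(x)=x$, $\mathcal C$ minimizes (2) among all policies, and the minimizers are exactly the feasible rephasings of $\mathcal C$, up to visits of length zero.

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Proposition 3. Assume (a). Fix $\delta\le2d$ such that all $\eta_i\in\mathcal S_\delta$. The construction is carried out for each target $i$, and we suppress $i$ from most of the notation.

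**Step 1: one probing time for each visit and each gap.** Let $T_i$ be the least period of $\eta_i$. Its switching times divide the axis into *segments*, which are alternately visits and gaps. List the segments of one least period as $[p_m,q_m]$.

Let $Z$ consist of the switching times of $\eta_i$ and all its possible passage times. A passage time is a time $b+d_{ji}$, where a feasible rephasing with $i$-th signal $\eta_i$ leaves a target $j$ at time $b$ for a target $k$, and $d_{ji}+d_{ik}=d_{jk}$. The set $Z$ is $T_i$-periodic and locally finite.

Choose times $s_m>q_m$ such that the sets $Z-s_m$ are pairwise disjoint; generic choices work. Let $Z^*$ be their union. Choose $0<\varrho<\min(1,d)/4$ so that distinct points of $Z^*$ are more than $8\varrho$ apart and $s_m-q_m>4\varrho$. The intervals $I_m=[s_m-\varrho,s_m+\varrho]$ are then disjoint modulo $T_i$.

One endpoint $a$ of segment $m$ starts a visit, and the other endpoint $b$ ends one. Choose a continuous $\psi\ge0$ such that, for every $m$,
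$$\psi(a-s_m+x)=1-x,\qquad \psi(b-s_m+x)=1+x\qquad(|x|\le3\varrho),$$
and such that $\psi$ vanishes farther than $4\varrho$ from these finitely many points $a-s_m$, $b-s_m$.

Put $\Psi(t)=-\int_{-\infty}^0\psi\,\sigma_t\eta_i\le0$. On $I_m$ we have $\dot\Psi(t)=\psi(b-t)-\psi(a-t)=2(s_m-t)$, so

$$\Psi(t)=\Psi(s_m)-(t-s_m)^2\qquad(t\in I_m). \tag{6}$$

Two shifts of $\eta_i$ have the same mean, so one can dominate the other only if they coincide. By compactness there is $\theta>0$ such that, for every $m$,
$$E(\sigma_t\eta_i,\sigma_{s_m}\eta_i)\ge2\theta$$
whenever $t$ is outside the interior of $I_m$ modulo $T_i$.

**Step 2: every small deformation loses at some segment.** Consider a deformation of size $\Delta>0$ of a feasible rephasing, and put $c=1/(2N+2)$. We claim that, for some target, either a main visit is shortened by at least $c\Delta$, or a gap between main visits is lengthened by at least $c\Delta$.

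If the first alternative fails, then all $\lambda_k>-c\Delta$, and some $k$ has $\max(\lambda_k,\nu_k)\ge\Delta/2$. Consider the gap of target $y_{k+1}$ that ends at main visit $k+1$. It contains main visit $k$, the following trip, and fewer than $N$ main visits in all. It is therefore lengthened by at least $\Delta/2-Nc\Delta=c\Delta$. This proves the claim.

Let $i$ be the affected target. Shift the rephasing so that its $i$-th signal is $\eta_i$ and the affected segment is $[p_m,q_m]$. Shift the deformation so that the corresponding right endpoint is exactly $q_m$. For $t\in I_m$, write
$$\zeta=\sigma_t\eta_i,\qquad\eta=\sigma_t\tilde\eta_i,$$
where $\tilde\eta_i$ is the signal of the deformation.

Timing deviations accumulate at most linearly with the distance from $q_m$, and extra stops at $i$ correspond to passage times. Thus $\eta$ and $\zeta$ differ only on the intervals

$$|s-(z-t)|\le C_0(1+|z-t|)\Delta,\qquad z\in Z. \tag{7}$$

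For all sufficiently small $\Delta$, it follows that

$$D(\eta,\zeta)\le C_1\Delta,\qquad-\int_{-\infty}^0\psi(\eta-\zeta)\ge c\Delta/2. \tag{8}$$

The constants $C_0,C_1$ depend only on $\mathcal C$ and Step 1. The first bound follows by integrating $\omega$ over (7), since $\sum_{z\in Z}(1+|z-t|)^{-2}$ is bounded in $t$.

For the second bound, the parts of (7) that meet the support of $\psi$ lie within $2\varrho$ of $Z-s_m$. Hence only the two endpoints of segment $m$ contribute. Extra stops at $i$ are at least $2d$ from its main visits and do not interfere. The right endpoint has not moved. At the left endpoint, an observation interval of length at least $c\Delta$ is lost, and $\psi\ge1/2$ there.

Fix $\Delta_0$ so that, for every target, (8) holds for $\Delta\le\Delta_0$, $C_0\Delta_0\le1/2$, and $C_1\Delta_0\le\theta/2$. Take the corresponding $\theta_0$ from Lemma 5.

**Step 3: construction of the targets.** Apply Proposition 4, with the set $Z^*$, to the functions
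$$\Phi_0(\eta)=\frac{\min_uE(\sigma_u\eta_i,\eta)}{\theta_0},\qquad\Phi_m(\eta)=2-\frac{E(\eta,\sigma_{s_m}\eta_i)}{\theta}.$$
Let $r$ be the smallest and $\Lambda$ the largest of the resulting constants. These are fixed before $\varepsilon$.

For a small $\varepsilon$, let $U^0$ and $U^m$ be the resulting switches. Let $U^\psi$ and $c_0$ come from Lemma 4. Set $K=4+2\int_{-\infty}^0\psi$ and $\bar a_m=1-\Psi(s_m)\ge1$, and consider
$$U_i=U^\psi+KU^0+\sum_ma_mU^m,\qquad|a_m-\bar a_m|\le\sqrt\varepsilon .$$

Write $F_a(t)=U_i(\sigma_t\eta_i)-c_0$. By (6), Lemma 4 and Proposition 4, there is a constant $C_2$, independent of $\varepsilon$, such that
$$F_a(t)\le1+a_m-\bar a_m-(t-s_m)^2+C_2\varepsilon\qquad(t\in I_m),$$
$$F_a(s_m)\ge1+a_m-\bar a_m-C_2\varepsilon .$$
Outside these intervals, modulo $T_i$, we have $F_a\le C_2\varepsilon$.

For small $\varepsilon$, the continuous function $a\mapsto\max_{I_m}F_a-1$ is negative on the face $a_m=\bar a_m-\sqrt\varepsilon$ and positive on the opposite face. The Poincaré–Miranda theorem [11] gives a point $a$ at which all these functions vanish simultaneously.

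Fix this $a$. The peak of $U_i$ under $\mathcal C$ is exactly $c_0+1$. It is attained in every $I_m$, at a time $\hat s_m$ with $(\hat s_m-s_m)^2\le2C_2\varepsilon$.

**Step 4: comparison with an arbitrary policy.** Suppose that a policy keeps every $U_i$ at or below its peak under $\mathcal C$. If (5) failed at some $i,t$, we would have
$$U_i(\sigma_t\tilde\eta_i)-c_0\ge-\int_{-\infty}^0\psi-\varepsilon+K(1-\varepsilon)>1 .$$
So (5) holds, and the policy is a deformation of size $\Delta\le\Delta_0$ of a feasible rephasing.

Assume $\Delta>0$. Take $i,m,\eta,\zeta$ from Step 2, with $t=\hat s_m$. Lemma 4 and (8) give
$$U^\psi(\eta)\ge U^\psi(\zeta)+(c/2-C_1\varepsilon)\Delta .$$
To bound the switches, let $\Delta_1=r/(4C_0(\Lambda+1))$, and take $\varepsilon$ so small that $|\hat s_m-s_m|\le r/2$.

- If $\Delta\le\Delta_1$, the intervals (7) that meet $[-\Lambda,0]$ have $|z-t|\le2\Lambda+1$ and radius at most $r/2$. Proposition 4(iii) applies, so each switch decreases by at most $\varepsilon C_1\Delta$ from $\zeta$ to $\eta$.
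- If $\Delta>\Delta_1$, we use values instead. For small $\varepsilon$ we have $D(\eta,\sigma_{s_m}\eta_i)\le\theta$, so $U^m(\eta)\ge1-\varepsilon\ge U^m(\zeta)-2\varepsilon$. Every other switch is nonnegative at $\eta$ and at most $\varepsilon$ at $\zeta$. Each switch thus decreases by at most $2\varepsilon\Delta/\Delta_1$.

In both cases,
$$U_i(\eta)\ge U_i(\zeta)+(c/2-C_3\varepsilon)\Delta,$$
where $C_3$ is independent of $\varepsilon$ and of the policy. For small $\varepsilon$ this exceeds the peak $U_i(\zeta)$, a contradiction. Hence $\Delta=0$, and the policy has the signals of a feasible rephasing.

Finally, rescale each target so that its peak under $\mathcal C$ is $1$. All feasible rephasings then have cost $1$, and every policy with different signals has a larger cost. ∎

## VI. CONSEQUENCES AND AN EXAMPLE

By Proposition 1, the TSP condition of [1] is the only restriction on which single-visit cycles can be optimal. With two or three targets, or with equal travel times, every visiting sequence that includes all targets is optimal for some targets, with any prescribed positive dwelling times. Restricting the search can also be arbitrarily costly.

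**Corollary 1.** Let $\mathcal C$ be tight, let $\Delta_0>0$ and $K\ge1$, and take $g_i(x)=x$. There are standard targets for which every policy of cost at most $KJ(\mathcal C)$ is a deformation, of size at most $\Delta_0$, of a feasible rephasing of $\mathcal C$.

*Proof.* Take $\theta_0$ from Lemma 5 and use the switch $U^0$ alone for each target, with $K\varepsilon<1-\varepsilon$. Then $J(\mathcal C)\le\varepsilon$, while any policy violating (5) costs at least $1-\varepsilon$. ∎

Take $M=2$ and a cycle with more than $n$ visits, all of different lengths. Corollary 1 shows that policies with at most $n$ visits per period admit no approximation ratio that is uniform over the targets.

We next settle the unimodality question of [1]. Fix a single-visit tour of length $\ell$, take $g_i(x)=x$, and let $J^*(T)$ be the least cost among its dwelling times with period $T$.

**Corollary 2.** Let $\ell<T_0<T_1$, let $F$ be positive and continuous on $[T_0,T_1]$, and let $\varepsilon>0$. There is a standard target such that, when all $M$ targets are copies of it, $|J^*(T)-F(T)|\le\varepsilon$ on $[T_0,T_1]$.

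*Proof.* Let $\zeta_T$ have period $T$ and one visit of length $(T-\ell)/M$ per period. In any allocation, some target receives at most this much time. By monotonicity, $J^*(T)=\max_tU(\sigma_t\zeta_T)$.

The shifts of the signals $\zeta_T$ form a compact set $\mathcal K\subset\mathcal S_\delta$ for small $\delta$. On this set, $\Phi(\sigma_t\zeta_T)=F(T)$ is well defined and continuous. Both the visit and the gap grow strictly with $T$, so signals with different periods are incomparable. Hence $\Phi$ is nonincreasing, and Theorem 1 applies. ∎

Unimodality already fails with two states per target, through the classical loss of observability under resonant sampling [12].

**Example 1.** Take $M$ identical targets with travel times $\ell/M$ and
$$A=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad H=(1\;\;0),\qquad Q=I,\qquad R=1 .$$
Fix $T>\ell$ and put $b=(T-\ell)/M$. Dropping the process noise from the equation for $\Omega^{-1}$ gives, at the end of a visit,
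$$(\Omega^{-1})_{22}\le\sum_{k\ge0}\int_{kT}^{kT+b}e^{-2s}\sin^2s\,ds .$$
If $T$ is a multiple of $\pi$, the right side is at most $b^3/(1-e^{-2T})$. Thus $J^*(T)$ grows at least like $M^3$.

Otherwise, $H$ and $He^{-AT}$ are linearly independent. The averaged measurements of the last two completed visits then estimate the state with mean square error $O(1/b)$, so $J^*(T)=O(M)$. For large $M$, the function $J^*$ therefore has as many local minima as desired.

## VII. CONCLUSION AND FUTURE WORK

For one agent and the trace cost, tightness is the complete description of the cycles that can be minimax optimal. Optimal cycles equalize the peaks under the general assumptions of [1]. Beyond continuity and monotonicity, however, the error trace obeys no law that is common to all targets and closed under uniform limits on $\mathcal S_\delta$. Stronger structural guarantees must therefore use additional properties of the targets.

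The targets in Theorems 1 and 2 have many outputs and many stable modes, and we give no bound on their dimension. It remains to determine which cycles can be optimal when the dimension or the number of outputs is bounded, and to find the analogue of tightness for teams of agents that share targets.
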